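# Sample what you did not pack: Nearly tight query bounds for matching the risk of kernel ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström methods match the fixed-design risk of kernel ridge regression within a factor $1+\varepsilon$ from $\widetilde{\mathcal O}(nd/\varepsilon)$ kernel evaluations, where $d\ge1$ bounds the effective dimension. Fernández, Woodruff and Yasuda asked for the query complexity of this guarantee. We show that the answer depends on the output. Regression *weights* can be computed from $\mathcal O(nd\log n/\sqrt\varepsilon)$ evaluations. Their guarantee holds for every target and noise level, with high probability over a dictionary and in expectation over a further sampling step. For large $n$, small $\varepsilon$ and $\log^4n\le d\le\varepsilon^{3/2}n$, every adaptive algorithm needs $\Omega(nd/(\sqrt\varepsilon\log^3n))$ evaluations in the worst case. Returning the *fitted values* instead requires $\Omega(nd/\varepsilon)$ evaluations, for small $\varepsilon$ and $1\le d\le\varepsilon n$.

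## 1 Introduction

Exact kernel ridge regression (KRR) reads all $n^2$ entries of the kernel matrix. Nyström methods read only a dictionary of columns, and are judged by how close their risk stays to that of the exact solution. Bach [3] showed that uniform sampling loses a factor $1+\varepsilon$ with a number of columns governed by the maximal degrees of freedom. El Alaoui and Mahoney [4] replaced this quantity by the smaller *effective dimension* $d$, using ridge leverage scores (RLS). SQUEAK [1, 2] and recursive sampling [5] remove the need to know the scores. In these analyses, a dictionary built at resolution $\gamma\le\mu$, where $\mu$ is the ridge parameter, inflates the risk by $1+\mathcal O(\gamma/\mu)$. This leads to $\widetilde{\mathcal O}(nd/\varepsilon)$ evaluations, even for the ideal baseline of [1] that is given the exact RLS.

El Alaoui and Mahoney asked whether their sampling complexity can be reduced. The lower bounds of Cesa-Bianchi et al. [7] concern additive error in the objective and do not involve $d$. Fernández et al. [6] proved that $\Omega(nd/\varepsilon)$ evaluations are needed to approximate the KRR weights to relative Euclidean error $\varepsilon$. They noted that this error does not measure predictive performance, and left open the query complexity of a $1+\varepsilon$ guarantee on the risk [6, Sec. 1.4].

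We answer this question up to logarithmic factors, starting from a detail of [1]. While [4, 5] bound the risk of low-rank fitted values, [1] defines the risk of a weight vector through the *exact* kernel matrix. The two formulations turn out to have different complexities. We introduce RESQUE, which adds two sampled correction steps to SQUEAK. At the same order of cost, it reduces the expected loss from $1+\mathcal O(\gamma/\mu)$ to $1+\mathcal O(\gamma^2/\mu^2)$, so $\widetilde{\mathcal O}(nd/\sqrt\varepsilon)$ evaluations suffice for weights. For small $\varepsilon$ and $\log^4n\le d\le\varepsilon^{3/2}n$, we prove that no algorithm improves on this by more than logarithmic factors, even with adaptive queries and nonlinear use of the labels. For fitted values, we prove that $\Omega(nd/\varepsilon)$ evaluations are necessary when $\varepsilon$ is small and $1\le d\le\varepsilon n$.

## 2 Background

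**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\mathbf a\|_0$ for the number of nonzero entries of $\mathbf a$. The restriction of $\mathbf a$ to an index set $\mathcal L$ is $\mathbf a_{\mathcal L}$, and $\operatorname{sym}\mathbf R=\mathbf R+\mathbf R^{\mathsf T}$. A Gaussian matrix or vector has independent $\mathcal N(0,1)$ entries. The absolute constants $c,C>0$ may change from line to line.

**Kernel regression.** Let $\mathbf K\succeq0$ be the kernel matrix of inputs $\mathbf x_1,\dots,\mathbf x_n$. The labels are $\mathbf y=\mathbf f+\boldsymbol\eta$, where $f_i=f^\star(\mathbf x_i)$ is arbitrary and the noise has mean zero and covariance $\sigma^2\mathbf I$. The KRR weights are $\widehat{\mathbf w}=(\mathbf K+\mu\mathbf I)^{-1}\mathbf y$, and the risk of a weight vector is $\mathcal R(\mathbf w)=\mathbb E\|\mathbf f-\mathbf K\mathbf w\|^2$. With $\mathbf H=\mathbf K(\mathbf K+\mu\mathbf I)^{-1}$,
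$$\mathcal R(\widehat{\mathbf w})=\|(\mathbf I-\mathbf H)\mathbf f\|^2+\sigma^2\|\mathbf H\|_F^2.\tag{1}$$

**Nyström approximation.** The effective dimension is $d_{\rm eff}(\gamma)=\operatorname{Tr}\mathbf K(\mathbf K+\gamma\mathbf I)^{-1}$. It is nonincreasing in $\gamma$, while $\gamma\,d_{\rm eff}(\gamma)$ is nondecreasing. We use SQUEAK only through the following result.

**Proposition 1** ([1, Thm. 1]; see [2] for the analysis). *Let $\gamma>0$, $\delta\in(0,1)$ and $r=(1+d_{\rm eff}(\gamma))\log(n/\delta)$. With probability at least $1-\delta$, SQUEAK with accuracy parameter $1/2$ reads $\mathcal O(nr)$ entries and returns a factored matrix $\widetilde{\mathbf K}\succeq0$ of rank $\mathcal O(r)$ such that*
$$0\preceq\mathbf K-\widetilde{\mathbf K}\preceq2\gamma\,\mathbf K(\mathbf K+\gamma\mathbf I)^{-1}.\tag{2}$$

The result is stated in [1] for $\gamma>1$, and the general case follows by rescaling. The entry count holds because each point is compared only with itself, the current dictionary and the final dictionary.

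**Query model.** An algorithm receives $\mathbf y$, $\mu$ and $\varepsilon$, and reads entries of $\mathbf K$ adaptively. All other computation is free. It returns either weights $\mathbf w$, or fitted values $\mathbf g\in\mathbb R^n$ with risk $\mathbb E\|\mathbf f-\mathbf g\|^2$.

**Definition 1.** *An algorithm with independent random seeds $\omega_1,\omega_2$ is $\varepsilon$-accurate with budget $Q$ on a class of kernel matrices if the following holds for every $\mathbf K$ in the class. With probability at least $0.99$ over $\omega_1$, it reads at most $Q$ entries, and for every $\mathbf f$ its risk, averaged over $\boldsymbol\eta$ and $\omega_2$, is at most $(1+\varepsilon)\mathcal R(\widehat{\mathbf w})$.*

The definition covers both high-probability guarantees, which use only $\omega_1$, and guarantees in expectation, which use only $\omega_2$.

## 3 Residual sampling on top of a Nyström dictionary

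Let $\mathbf E=\mathbf K-\widetilde{\mathbf K}$, $\mathbf G=(\widetilde{\mathbf K}+\mu\mathbf I)^{-1}$ and $\widetilde{\mathbf H}=\widetilde{\mathbf K}\mathbf G$. RESQUE (Alg. 1) has two ingredients.

**1) A sampled fixed-point iteration.** The exact weights satisfy $\widehat{\mathbf w}=\mathbf G(\mathbf y-\mathbf E\widehat{\mathbf w})$. SQUEAK returns $\mathbf G\mathbf y$, which drops the residual term. We run two steps of this iteration, replacing each product with $\mathbf E$ by an unbiased estimate built from a few rows. The estimate can be poor in Euclidean norm, but the risk sees its error only after multiplication by $\mathbf K\mathbf G$.

**2) Scores for the residual.** We sample according to computable bounds on the column norms of $\mathbf K\mathbf G$. Let $T=\operatorname{Tr}\mathbf E/(2\gamma)$. For a nonnegative vector $\mathbf a$, let $\mathbf a^\uparrow=(1+T/\|\mathbf a\|_1)\mathbf a$, with $\mathbf 0^\uparrow=\mathbf 0$. The scores are
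$$\mathbf s=\frac{\operatorname{diag}(\mathbf E)}{2\gamma}+\operatorname{diag}(\widetilde{\mathbf H}^2)^\uparrow+\operatorname{diag}(\widetilde{\mathbf H})^\uparrow+\frac1n\mathbf 1.\tag{3}$$
They require only $\widetilde{\mathbf K}$ and the diagonal of $\mathbf K$.

> **Algorithm 1: RESQUE**
>
> **Input:** labels $\mathbf y$, parameters $\gamma,\mu,\delta$. **Output:** weights $\mathbf w_2$.
>
> 1. Run SQUEAK at resolution $\gamma$ to obtain $\widetilde{\mathbf K}$.
> 2. Compute $\mathbf s$ by Eq. 3. Set $q=\lceil\|\mathbf s\|_1\rceil$, $\mathbf p=\mathbf s/\|\mathbf s\|_1$ and $\mathbf w_0=\mathbf G\mathbf y$.
> 3. For $k=1,2$:
>    - Draw fresh independent indices $j_1,\dots,j_q\sim\mathbf p$ and read these rows of $\mathbf K$.
>    - Set $\mathbf S_k=\sum_{i=1}^q\mathbf e_{j_i}\mathbf e_{j_i}^{\mathsf T}/(qp_{j_i})$ and $\mathbf w_k=\mathbf G(\mathbf y-\mathbf S_k\mathbf E\mathbf w_{k-1})$.

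**Theorem 1.** *Let $0<\gamma\le\mu/2$. On the event of Prop. 1, the following hold for every $\mathbf f$ and $\sigma$, with risks averaged over $\boldsymbol\eta,\mathbf S_1,\mathbf S_2$.*

**(1)** *RESQUE reads $\mathcal O(nr)$ entries, and steps 2–3 take $\mathcal O(nr^2)$ time.*

**(2)** *The weights satisfy $\mathcal R(\mathbf w_2)\le(1+1600\gamma^2/\mu^2)\,\mathcal R(\widehat{\mathbf w})$.*

**(3)** *Let $P$ be a test distribution such that $n\|h\|_{L^2(P)}^2\le c_P\big(\sum_ih(\mathbf x_i)^2+\mu\|h\|_{\mathcal H}^2\big)$ for all $h$ in the reproducing kernel Hilbert space $\mathcal H$ of the kernel $\mathcal K$. Let $\mathcal R_P(\mathbf w)=\mathbb E\|f^\star-\sum_iw_i\mathcal K(\mathbf x_i,\cdot)\|_{L^2(P)}^2$. Then*
$$\mathcal R_P(\mathbf w_2)\le\mathcal R_P(\widehat{\mathbf w})+C\frac{\gamma^2}{\mu^2}\Big(\mathcal R_P(\widehat{\mathbf w})+c_P\frac{\mathcal R(\widehat{\mathbf w})+\sigma^2d_{\rm eff}(\mu)}{n}\Big).$$

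For $\varepsilon\le1$, take $\gamma=\sqrt\varepsilon\mu/40$ and $\delta=0.01$. By **(1)** and **(2)**, RESQUE is $\varepsilon$-accurate with budget
$$\mathcal O\big(n(1+d_{\rm eff}(\sqrt\varepsilon\mu))\log n\big),\qquad\text{where }d_{\rm eff}(\sqrt\varepsilon\mu)\le d_{\rm eff}(\mu)/\sqrt\varepsilon.$$
The estimator is linear in $\mathbf y$, does not use $\sigma$, and chooses its queries without looking at the labels. Part **(3)** shows that the quadratic dependence on $\gamma/\mu$ extends to new inputs. The proof is in App. A.

## 4 Lower bounds for adaptive algorithms

The lower bounds hold even when the noise is known to be standard Gaussian. By rescaling, we take $\mu=1$ in their proofs. Both begin by turning a risk guarantee into a numerical one.

**Lemma 1.** *Consider an $\varepsilon$-accurate algorithm on a class where $d_{\rm eff}(1)\le d$. Let $\mathbf g$ be its fitted values, with $\mathbf g=\mathbf K\mathbf w$ if it returns weights. For $\mathbf K$ in the class and $\mathbf y\sim\mathcal N(0,\mathbf K+\mathbf I)$, with probability at least $0.98$ the algorithm stays within budget and $\|\mathbf g-\mathbf H\mathbf y\|^2\le100\varepsilon d$.*

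*Proof.* Fix a successful $\omega_1$ and draw $\mathbf f\sim\mathcal N(0,\mathbf K)$. Then $\mathbb E[\mathbf f\mid\mathbf y]=\mathbf H\mathbf y$ and $\mathbb E\|\mathbf f-\mathbf H\mathbf y\|^2=\operatorname{Tr}\mathbf H\le d$. Therefore $\mathbb E\|\mathbf g-\mathbf H\mathbf y\|^2=\mathbb E\|\mathbf f-\mathbf g\|^2-\operatorname{Tr}\mathbf H\le\varepsilon d$. Apply Markov's inequality. ∎

For weights, we use two leading eigenspaces with eigenvalues near $1$ and $2$. Accuracy forces $\mathbf w-\mathbf y/2$ to be almost orthogonal to the first, and $\mathbf w-\mathbf y/3$ to the second. At least one of these two vectors is long. We then add a tail of small eigenvalues that prevents any algorithm from locating the eigenspaces precisely enough.

Given an integer $m$, set $L=\lceil7\log_2n\rceil$, $\vartheta=1/12$ and $\Delta=\lfloor m/(100\log n)\rfloor$. The tail is a multiple of the *mask*
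$$\mathbf M=\frac1\vartheta\sum_{l=1}^L(\mathbf A_l+\vartheta\mathbf B_l)(\mathbf A_l+\vartheta\mathbf B_l)^{\mathsf T}+n^{-3}\operatorname{sym}\mathbf Z,\tag{4}$$
where $\mathbf A_l,\mathbf B_l\in\mathbb R^{n\times m}$ and $\mathbf Z\in\mathbb R^{n\times n}$ are independent Gaussian matrices. At the end of a run, a row is *light* if at most $\Delta$ of its entries have been read. Reading entry $(i,j)$ counts for both rows. Let $\mathcal L$ be the set of light rows.

**Lemma 2.** *There are absolute constants $c_1,n_0>0$ with the following property. Let $n\ge n_0$, $\log^{3/2}n\le m\le n$, $0<b\le c_1$ and $0\le\rho\le c_1/(b\log n)$. Let $\mathbf K_0$ be a fixed symmetric matrix and $\boldsymbol\xi\in\mathbb R^n$ a Gaussian vector independent of $\mathbf M$. If a deterministic algorithm adaptively reads entries of $\mathbf K_0+\rho\boldsymbol\xi\boldsymbol\xi^{\mathsf T}+\mathbf M$ and returns $\mathbf v$, then*
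$$\mathbb P\Big(|\boldsymbol\xi^{\mathsf T}\mathbf v|<\frac{b\,\|\mathbf v_{\mathcal L}\|_1}{2\sqrt n}\Big)\le0.35.$$

The difficulty is that $\mathbf M$ is essentially of low rank, so its entries are dependent and an adaptive algorithm may exploit this. App. B shows that a small change of $\boldsymbol\xi$ on the light rows can still be absorbed by the mask, with each level correcting what the previous one left over.

**Theorem 2** (Weights). *There are absolute constants $c,\varepsilon_0,n_0>0$ such that the following holds. Let $n\ge n_0$, $\varepsilon\le\varepsilon_0$ and $\log^4n\le d\le D\le\min\{d/\sqrt\varepsilon,\ \varepsilon n\}$. Every algorithm that returns weights and is $\varepsilon$-accurate on*
$$\{\mathbf K:\ d_{\rm eff}(\mu)\le d,\ \ d_{\rm eff}(\sqrt\varepsilon\mu)\le D\}$$
*has budget $Q\ge c\,nD/\log^3n$.*

RESQUE has budget $\mathcal O(nD\log n)$ on this class. Taking $D=d/\sqrt\varepsilon$ shows that the query complexity on $\{d_{\rm eff}(\mu)\le d\}$ is $\widetilde\Theta(nd/\sqrt\varepsilon)$ when $\log^4n\le d\le\varepsilon^{3/2}n$.

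**Theorem 3** (Fitted values). *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $1\le d\le\varepsilon n$. Every algorithm that returns fitted values and is $\varepsilon$-accurate on $\{\mathbf K:d_{\rm eff}(\mu)\le d\}$ has budget $Q\ge c\,nd/\varepsilon$.*

If a predictor is supported on columns that have been read in full, its fitted values cost no further evaluations. Thm. 3 therefore applies to every such method, whichever way it selects its dictionary. The two theorems are proved in Apps. C and D.

## 5 Discussion

| Method | Output | Kernel evaluations |
|---|---|---|
| Exact | either | $n^2$ |
| RLS Nyström [4, 5] | fitted values | $n\,d_{\rm eff}(\varepsilon\mu)\le nd/\varepsilon$ |
| SQUEAK [1] | weights | $n\,d_{\rm eff}(\varepsilon\mu)\le nd/\varepsilon$ |
| RESQUE (Thm. 1) | weights | $n\,d_{\rm eff}(\sqrt\varepsilon\mu)\le nd/\sqrt\varepsilon$ |
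| Lower bound (Thm. 2) | weights | $nd/\sqrt\varepsilon$ |
| Lower bound (Thm. 3) | fitted values | $nd/\varepsilon$ |

*Table 1: Cost of risk $(1+\varepsilon)\mathcal R(\widehat{\mathbf w})$ when $d_{\rm eff}(\mu)\le d$. Constants, logarithms and an additive $n$ are omitted. The lower bounds hold in the ranges stated in the theorems.*

Table 1 shows that RLS sampling is optimal for fitted values, up to logarithms, while its guarantee can be improved by a factor $1/\sqrt\varepsilon$ for weights. This is consistent with [6], because $\mathbf w_2$ need not be close to $\widehat{\mathbf w}$ in Euclidean norm.

Several ingredients have precedents. The iteration is a Nyström-preconditioned solver [8] with the sampled matrix products of [9]. Using an approximate dual solution with the exact features appears in [10], and Hutch++ [11] obtains a quadratic gain for trace estimation by sampling only a residual. The block instance behind Thm. 3 follows [6, 7]. The mask is inspired by Blom's key distribution scheme [12]. Its analysis uses the two-sided shift of Mermin–Wagner arguments [13], and passes from sign vectors to operator norms in the spirit of [14].

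The weights of RESQUE are dense, so a prediction costs $n$ evaluations, as it does for exact KRR. Its risk bound is in expectation over the two correction steps, and we do not prove a high-probability version. The lower bounds are for fixed design and for algorithms that access the inputs only through kernel entries. A factor $\log^4n$ separates Thms. 1 and 2.

## A Proof of Theorem 1

Rescale so that $\mu=1$. Write $\tau=2\gamma\le1$, $\widehat{\mathcal R}=\mathcal R(\widehat{\mathbf w})$ and $b_\star=\|(\mathbf K+\mathbf I)^{-1}\mathbf f\|$. Eq. 2 gives $\|\mathbf E\|\le\tau$ and $T\le d_{\rm eff}(\gamma)$. We also have $0\preceq\widetilde{\mathbf H}=\mathbf I-\mathbf G\preceq\mathbf H$. The matrix $\mathbf K\mathb{G}$ equals $\widetilde{\mathbf H}+\mathbf E\mathbf G$, so its norm is at most $2$.

**Cost.** We have $\|\mathbf s\|_1\le3T+2\operatorname{Tr}\mathbf H+1\le5d_{\rm eff}(\gamma)+1$. The product $\mathbf S_k\mathbf E\mathbf w$ uses only the sampled rows. Together with the Woodbury formula, this proves **(1)**.

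**Sampling variance.** Each $\mathbf S=\mathbf S_k$ has mean $\mathbf I$. Since $qp_j\ge s_j$, any fixed matrix $\mathbf U$ and vector $\mathbf z$ satisfy
$$\mathbb E\|\mathbf U(\mathbf S-\mathbf I)\mathbf z\|^2\le\sum_j\|\mathbf U\mathbf e_j\|^2z_j^2/s_j.\tag{5}$$
Let $\kappa=\|\widetilde{\mathbf H}\|_F^2/(\|\widetilde{\mathbf H}\|_F^2+T)\le1$, with $\kappa=0$ if $\widetilde{\mathbf H}=0$. Then $\|\widetilde{\mathbf H}\mathbf e_j\|^2\le\kappa s_j$ and $\|\mathbf E\mathbf e_j\|^2\le\tau E_{jj}\le\tau^2s_j$. Using $\mathbf E\mathbf G=\mathbf E-\mathbf E\widetilde{\mathbf H}$, we obtain
$$\mathbb E\|\mathbf E\mathbf G(\mathbf S-\mathbf I)\mathbf z\|^2\le4\tau^2\|\mathbf z\|^2,\qquad\mathbb E\|\mathbf K\mathbf G(\mathbf S-\mathbf I)\mathbf z\|^2\le(2\kappa+8\tau^2)\|\mathbf z\|^2.\tag{6}$$

Let $V=\mathbb E\|\mathbf E\mathbf w_0\|^2$. From $\mathbf G=(\mathbf I+\mathbf G\mathbf E)(\mathbf K+\mathbf I)^{-1}$ we get $\|\mathbf G\mathbf f\|\le2b_\star$. Hence
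$$V\le4\tau^2b_\star^2+\sigma^2\|\mathbf E\|_F^2.\tag{7}$$
We bound $\|\mathbf E\|_F^2$ in two ways. First, $\lambda_j(\mathbf E)\le\min\{\lambda_j(\mathbf K),1\}\le2\lambda_j(\mathbf H)$, so $\|\mathbf E\|_F^2\le4\|\mathbf H\|_F^2$. Second, $\|\mathbf E\|_F^2\le\tau^2T$, so $\kappa\|\mathbf E\|_F^2\le\tau^2\|\mathbf H\|_F^2$. By Eq. 1,
$$V\le4\widehat{\mathcal R},\qquad\kappa V\le4\tau^2\widehat{\mathcal R}.\tag{8}$$

**Error decomposition.** Put $\boldsymbol\delta_k=\mathbf w_k-\widehat{\mathbf w}$ and $\mathbf z_k=(\mathbf S_k-\mathbf I)\mathbf E\mathbf w_{k-1}$. The fixed-point equation gives $\boldsymbol\delta_k=-\mathbf G\mathbf E\boldsymbol\delta_{k-1}-\mathbf G\mathbf z_k$, and therefore
$$\boldsymbol\delta_2=\mathbf G\mathbf E\mathbf G\mathbf E\boldsymbol\delta_0+\mathbf G\mathbf E\mathbf G\mathbf z_1-\mathbf G\mathbf z_2=:\mathbf u_0+\mathbf u_1+\mathbf u_2.$$
The vector $\mathbf u_0$ is a function of $\mathbf y$, while $\mathbb E[\mathbf u_1\mid\mathbf y]=0$ and $\mathbb E[\mathbf u_2\mid\mathbf y,\mathbf S_1]=0$. Thus
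$$\mathcal R(\mathbf w_2)=\mathbb E\|\mathbf f-\mathbf K\widehat{\mathbf w}-\mathbf K\mathbf u_0\|^2+\mathbb E\|\mathbf K\mathbf u_1\|^2+\mathbb E\|\mathbf K\mathbf u_2\|^2.\tag{9}$$

We have $\boldsymbol\delta_0=\mathbf G\mathbf E(\mathbf K+\mathbf I)^{-1}\mathbf y=(\mathbf H-\widetilde{\mathbf H})\mathbf y$, so $\mathbb E\|\boldsymbol\delta_0\|^2\le\tau^2b_\star^2+\sigma^2\|\mathbf H\|_F^2\le\widehat{\mathcal R}$. Since $\|\mathbf K\mathbf u_0\|\le2\tau^2\|\boldsymbol\delta_0\|$, the first term of Eq. 9 is at most $(1+2\tau^2)^2\widehat{\mathcal R}$.

By Eqs. 6 and 8, the second term is at most $16\tau^2V\le64\tau^2\widehat{\mathcal R}$.

For the third, $\mathbf E\mathbf w_1=(\mathbf I-\mathbf E\mathbf G)\mathbf E\mathbf w_0-\mathbf E\mathbf G\mathbf z_1$ gives $\mathbb E\|\mathbf E\mathbf w_1\|^2\le8V$. The term is therefore at most $8(2\kappa+8\tau^2)V\le320\tau^2\widehat{\mathcal R}$. The total is at most $(1+392\tau^2)\widehat{\mathcal R}$, which proves **(2)**.

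**Test risk.** The function with weights $\mathbf u$ has squared $L^2(P)$ norm at most $c_PN(\mathbf u)/n$, where $N(\mathbf u)=\|\mathbf K\mathbf u\|^2+\mathbf u^{\mathsf T}\mathbf K\mathbf u$. Since $\|\mathbf G\mathbf K\mathbf G\|\le2$, the bounds above give $\mathbb EN(\mathbf u_0)\le C\tau^4\widehat{\mathcal R}$ and $\mathbb EN(\mathbf u_1)\le C\tau^2\widehat{\mathcal R}$.

Let $\kappa'=\operatorname{Tr}\widetilde{\mathbf H}/(\operatorname{Tr}\widetilde{\mathbf H}+T)$, again zero if $\widetilde{\mathbf H}=0$. We have $\mathbf G\widetilde{\mathbf K}\mathbf G\preceq\widetilde{\mathbf H}$ and $\mathbf G\mathbf E\mathbf G\preceq2\mathbf E+2\widetilde{\mathbf H}$, so $[\mathbf G\mathbf K\mathbf G]_{jj}\le(3\kappa'+2\tau)s_j$. Eq. 5 gives $\mathbb E\,\mathbf u_2^{\mathsf T}\mathbf K\mathbf u_2\le8(3\kappa'+2\tau)V$. Now use Eq. 7 with $\|\mathbf E\|_F^2\le\tau^2T$, $\kappa'T\le d_{\rm eff}(1)$ and $\tau T\le2d_{\rm eff}(1)$. This yields $\mathbb EN(\mathbf u_2)\le C\tau^2(\widehat{\mathcal R}+\sigma^2d_{\rm eff}(1))$.

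The decomposition in Eq. 9 also holds in $L^2(P)$. Bounding its first term with $\|g+h\|^2\le(1+\tau^2)\|g\|^2+(1+\tau^{-2})\|h\|^2$ proves **(3)**. ∎

## B Proof of Lemma 2

We use the following fact [15, Thm. II.13]. The singular values of a Gaussian $a\times a'$ matrix, with $a\ge a'$, all lie within $\sqrt{a'}+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$.

Let $\mathcal G$ be the event that $\|\boldsymbol\xi\|_\infty\le3\sqrt{\log n}$ and that every submatrix of at most $\Delta$ rows of every $\mathbf A_l$ and $\mathbf B_l$ has its singular values in $[\sqrt m/2,2\sqrt m]$. Taking $u=\sqrt m/4$ and a union bound over $2Ln^\Delta\le2Le^{m/100}$ submatrices gives $\mathbb P(\mathcal G)\ge1-n^{-2}$ for large $n$. We write $\overline{\mathbb P}$ and $\overline{\mathbb E}$ for probability and expectation conditioned on $\mathcal G$.

**Step 1: Likelihood ratios.** A transcript consists of the set $\mathcal O$ of unordered pairs that were read, with loops allowed, and their values. Let $\mathcal N_i=\{j:\{i,j\}\in\mathcal O\}$. Define $g_l(\mathbf B)=\operatorname{sym}(\mathbf B\mathbf A_l^{\mathsf T})+\vartheta\mathbf B\mathbf B^{\mathsf T}$ and
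$$\mathbf M_l=\sum_{k=l}^Lg_k(\mathbf B_k)+n^{-3}\operatorname{sym}\mathbf Z,\qquad1\le l\le L+1.$$
Let $\mathcal F_l$ be generated by $\boldsymbol\xi$, all the $\mathbf A_k$, the matrices $\mathbf B_1,\dots,\mathbf B_{l-1}$ and the transcript. The entries of $\mathbf M_l$ on $\mathcal O$ are $\mathcal F_l$-measurable.

For a *fixed* set $\mathcal O$, let $p_l^{\mathcal O}$ be the density of these entries given the $\mathbf A_k$. It is positive because of $\mathbf Z$. Whether the algorithm reads exactly $\mathcal O$ depends only on the entries on $\mathcal O$. Consequently, the density of an adaptive transcript, and conditional laws given it, are computed by treating its set $\mathcal O$ as fixed. Define
$$\ell_l(\mathbf R)=\log\frac{p_l^{\mathcal O}(\mathbf M_l+\operatorname{sym}\mathbf R)}{p_l^{\mathcal O}(\mathbf M_l)}.$$
For deterministic $\mathbf R$, the numerator is the density of the transcript when $\operatorname{sym}\mathbf R$ is subtracted from the input matrix. Hence
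$$\mathbb E\,e^{\ell_l(\mathbf R)}=1.\tag{10}$$

Write $|\mathbf R|_i^2=\sum_{j\in\mathcal N_i}R_{ij}^2$ and $|\mathbf R|^2=\sum_i|\mathbf R|_i^2$. Call $\mathbf R$ *admissible* if its rows outside $\mathcal L$ vanish and $|\mathbf R|_i^2\le m$ for all $i$.

We construct $\mathcal F_l$-measurable, $\overline{\mathbb P}$-integrable quantities $\kappa_l,\pi_l\ge0$ and $\boldsymbol\Lambda_l$, the last supported on $\{(i,j):i\in\mathcal L,\ j\in\mathcal N_i\}$. They will satisfy, $\overline{\mathbb P}$-almost surely,
$$\ell_l(\mathbf R)\ge\langle\boldsymbol\Lambda_l,\mathbf R\rangle-\kappa_l|\mathbf R|^2-\pi_l\quad\text{for all admissible }\mathbf R.\tag{11}$$
For $l=L+1$ the density is Gaussian, and Eq. 11 holds with $\kappa_{L+1}=n^6/2$ and $\pi_{L+1}=0$.

**Step 2: Eq. 11 controls its own linear term.** Suppose Eq. 11 holds at level $l$, and drop the index. Let $\boldsymbol\Lambda^\circ$ be the restriction of $\boldsymbol\Lambda$ to $\mathcal L\times\mathcal L$.

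Consider all pairs $(\mathbf a,\mathbf p)$ with $\mathbf p\in\{0,\pm1\}^n$ and $a_i\in\{0\}\cup\{\pm\sqrt{\Delta/k}:1\le k\le\Delta\}$. By Eq. 10,
$$Y=\sum_{\mathbf a,\mathbf p}(2n^2)^{-\|\mathbf a\|_0-\|\mathbf p\|_0}e^{\ell(\mathbf a\mathbf p^{\mathsf T})}$$
has mean $(1+\Delta/n^2)^n(1+1/n^2)^n\le e^2$. Set $U=\log(2n^2)+\log(1+Y)$. Then $\overline{\mathbb E}U\le C\log n$, and every pair satisfies $\ell(\mathbf a\mathbf p^{\mathsf T})\le U(\|\mathbf a\|_0+\|\mathbf p\|_0)$. Put
$$\alpha=U+\pi+\Delta\kappa.$$

Fix a nonzero $\mathbf p\in\{0,\pm1\}^n$ supported on $\mathcal L$, and let $k_i=|\mathcal N_i\cap\operatorname{supp}\mathbf p|$. Then $\sum_ik_i\le\Delta\|\mathbf p\|_0$. For light $i$ with $k_i\ge1$, put $r_i=\sqrt{\Delta/k_i}\,|[\boldsymbol\Lambda\mathbf p]_i|$. For all other $i$, $[\boldsymbol\Lambda\mathbf p]_i=0$ and we put $r_i=0$.

Let $a_i=\sqrt{\Delta/k_i}\operatorname{sign}[\boldsymbol\Lambda\mathbf p]_i$ if $r_i>\alpha$, and $a_i=0$ otherwise. Each nonzero row of $\mathbf a\mathbf p^{\mathsf T}$ has $|\mathbf a\mathbf p^{\mathsf T}|_i^2=\Delta$, so this matrix is admissible. Eq. 11 gives $\sum_{r_i>\alpha}r_i\le\alpha(\|\mathbf a\|_0+\|\mathbf p\|_0)$, that is, $\sum_i(r_i-\alpha)_+\le\alpha\|\mathbf p\|_0$.

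Let $\mathbf u\in\{0,\pm1\}^n$ be supported on $\mathcal L$, with $\|\mathbf u\|_0\ge\|\mathbf p\|_0$. Using $k_i\le\Delta$ on $\mathcal L$ and Cauchy–Schwarz,
$$|\mathbf u^{\mathsf T}\boldsymbol\Lambda\mathbf p|\le\sum_{u_i\ne0}\sqrt{k_i/\Delta}\;r_i\le\alpha\|\mathbf p\|_0+\alpha\sqrt{\|\mathbf u\|_0\|\mathbf p\|_0}\le2\alpha\|\mathbf u\|\|\mathbf p\|.\tag{12}$$

Next, an antisymmetric $\mathbf R$ supported on $\mathcal L\times\mathcal L$ with $\|\mathbf R\|_F=1$ is admissible and has $\ell(\mathbf R)=0$. Eq. 11 thus gives $\|\boldsymbol\Lambda^\circ-\boldsymbol\Lambda^{\circ\mathsf T}\|_F\le2\alpha$. It follows that Eq. 12 holds with $4\alpha$ in place of $2\alpha$, without the condition on the support sizes.

Finally, take a unit vector whose sorted absolute entries are $x_1\ge\dots\ge x_n\ge x_{n+1}=0$. It equals $\sum_k(x_k-x_{k+1})\mathbf p_k$, where $\mathbf p_k$ is its sign pattern on the $k$ largest entries. Moreover,
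$$\sum_k(x_k-x_{k+1})\sqrt k\le\sum_k\frac{x_k}{\sqrt k}\le\sqrt{1+\log n}.$$
Applying this decomposition on both sides of $\boldsymbol\Lambda^\circ$ gives
$$\|\boldsymbol\Lambda^\circ\|\le8\alpha\log n.\tag{13}$$

**Step 3: From level $l+1$ to level $l$.** Let $\mathbf R$ be admissible. Let row $i$ of $\mathbf W\in\mathbb R^{n\times m}$ be the minimum-norm solution of $[\mathbf W\mathbf A_l^{\mathsf T}]_{ij}=R_{ij}$ for $j\in\mathcal N_i$. On $\mathcal G$, the map $\mathbf R\mapsto\mathbf W$ is well defined, linear and $\mathcal F_l$-measurable. Its rows vanish outside $\mathcal L$ and satisfy $\|\mathbf W_i\|\le2|\mathbf R|_i/\sqrt m\le2$.

Put $\mathbf R'=-\vartheta\mathbf W(\mathbf B_l+\mathbf W/2)^{\mathsf T}$. On $\mathcal O$,
$$g_l(\mathbf B_l+\mathbf W)-g_l(\mathbf B_l)=\operatorname{sym}(\mathbf R-\mathbf R').$$
On $\mathcal G$ we have $|\mathbf R'|_i\le\vartheta\|\mathbf W_i\|(2\sqrt m+\sqrt\Delta)\le|\mathbf R|_i/2$, so $\mathbf R'$ is admissible.

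Let $\varphi$ be the standard Gaussian density. Then $p_l^{\mathcal O}(\mathbf X)=\int\varphi(\mathbf B)\,p_{l+1}^{\mathcal O}(\mathbf X-g_l(\mathbf B))\,d\mathbf B$. Translating $\mathbf B$ by $\mathbf W$ in the numerator of $\ell_l$ gives
$$e^{\ell_l(\mathbf R)}=\mathbb E\Big[\exp\big(-\langle\mathbf W,\mathbf B_l\rangle-\tfrac12\|\mathbf W\|_F^2+\ell_{l+1}(\mathbf R')\big)\,\Big|\,\mathcal F_l\Big].$$
Restrict this expectation to $\mathcal G$, apply Eq. 11 at level $l+1$, and use Jensen's inequality. Since $\langle\boldsymbol\Lambda_{l+1},\mathbf W\mathbf W^{\mathsf T}\rangle\le\|\boldsymbol\Lambda_{l+1}^\circ\|\|\mathbf W\|_F^2$ and $\|\mathbf W\|_F^2\le4|\mathbf R|^2/m$, we obtain Eq. 11 at level $l$ with
$$\begin{aligned}
\langle\boldsymbol\Lambda_l,\mathbf R\rangle&=-\overline{\mathbb E}\big[\langle\mathbf W,\mathbf B_l\rangle+\vartheta\langle\boldsymbol\Lambda_{l+1},\mathbf W\mathbf B_l^{\mathsf T}\rangle\mid\mathcal F_l\big],\\
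\kappa_l&=\frac2m+\overline{\mathbb E}\Big[\frac{2\vartheta}m\|\boldsymbol\Lambda_{l+1}^\circ\|+\frac{\kappa_{l+1}}4\,\Big|\,\mathcal F_l\Big],\\
\pi_l&=-\log\mathbb P(\mathcal G\mid\mathcal F_l)+\overline{\mathbb E}[\pi_{l+1}\mid\mathcal F_l].
\end{aligned}$$
The matrix $\boldsymbol\Lambda_l$ is integrable because $\mathbf B_l$ is bounded on $\mathcal G$.

By Jensen's inequality,
$$\overline{\mathbb E}[-\log\mathbb P(\mathcal G\mid\mathcal F_l)]\le\log\overline{\mathbb E}[1/\mathbb P(\mathcal G\mid\mathcal F_l)]\le-\log\mathbb P(\mathcal G).$$
Hence $\overline{\mathbb E}\pi_l\le2L/n^2\le1/n$. Eq. 13 and $\Delta\log n\le m/100$ then give
$$\overline{\mathbb E}\kappa_l\le C\frac{\log^2n}m+\frac12\overline{\mathbb E}\kappa_{l+1}.$$
Since $2^{-L}\kappa_{L+1}\le1/n$, we conclude that $\overline{\mathbb E}\kappa_1\le C\log^2n/m$. Therefore $\overline{\mathbb E}\alpha_1\le C\log n$.

**Step 4: Shifting the hidden vector.** Let $\mathbf p$ equal $\operatorname{sign}\mathbf v$ on $\mathcal L$ and zero elsewhere, and let $\beta=b/\sqrt n$. Both are determined by the transcript. Consider the conditional density of $\boldsymbol\xi$ given the $\mathbf A_k$ and the transcript. The ratio of its values at $\boldsymbol\xi\pm\beta\mathbf p$ and at $\boldsymbol\xi$ is
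$$\Gamma_\pm=\exp\big(\mp\beta\mathbf p^{\mathsf T}\boldsymbol\xi-\tfrac12\beta^2\|\mathbf p\|^2+\ell_1(\mathbf R_\pm)\big),\qquad\mathbf R_\pm=\mp\rho\beta\mathbf p\boldsymbol\xi^{\mathsf T}-\tfrac12\rho\beta^2\mathbf p\mathbf p^{\mathsf T}.$$
On $\mathcal G$, $|\mathbf R_\pm|_i^2\le16\rho^2\beta^2\Delta\log n\le m$, so both matrices are admissible. The terms odd in $\beta$ cancel when we average the two lower bounds from Eq. 11. Together with Eq. 12, this gives $\sqrt{\Gamma_+\Gamma_-}\ge e^{-J}$ on $\mathcal G$, where
$$J=b^2/2+\rho b^2\alpha_1+16\rho^2b^2\alpha_1\log n+\pi_1.$$
We have $\overline{\mathbb E}J\le Cc_1^2+1/n\le0.01$ if $c_1$ is small enough.

Let $h=\beta\|\mathbf v_{\mathcal L}\|_1=\beta\mathbf p^{\mathsf T}\mathbf v$. The events $\mathcal E=\{|\boldsymbol\xi^{\mathsf T}\mathbf v|<h/2\}$ and $\mathcal E_\pm=\{|\boldsymbol\xi^{\mathsf T}\mathbf v\mp h|<h/2\}$ are disjoint, and $\mathbb P(\mathcal E_\pm)=\mathbb E[\mathbb 1_{\mathcal E}\Gamma_\pm]$. Since $\Gamma_++\Gamma_-\ge2(1-J)$ on $\mathcal G$,
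$$1\ge\mathbb P(\mathcal E)+2\big(\mathbb P(\mathcal E)-n^{-2}-0.01\big).$$
Thus $\mathbb P(\mathcal E)\le0.35$. ∎

## C Proof of Theorem 2

**The instance.** Set
$$k=\lfloor d/10\rfloor,\qquad t=C_2\sqrt\varepsilon\log n,\qquad m=\lfloor c_2D/\log^2n\rfloor.$$
The large constant $C_2$ is fixed at the end of the proof, and $c_2$ is small in terms of $C_2$. For large $n$, the integer $m$ is in the range of Lem. 2.

Take independent Gaussian matrices $\mathbf X_1,\mathbf X_2\in\mathbb R^{n\times k}$, $\mathbf A_l,\mathbf B_l\in\mathbb R^{n\times(m+1)}$ and $\mathbf Z\in\mathbb R^{n\times n}$. Define
$$\boldsymbol\Phi=\frac1{\sqrt n}\Big[\mathbf X_1,\ \sqrt2\,\mathbf X_2,\ \sqrt{t/\vartheta}\,(\mathbf A_l+\vartheta\mathbf B_l)_{l\le L}\Big],\qquad\mathbf K=\boldsymbol\Phi\boldsymbol\Phi^{\mathsf T}+n^{-2}\mathbf I+tn^{-4}\operatorname{sym}\mathbf Z.$$
The matrix $\boldsymbol\Phi$ has at most $D/4$ columns. The matrix $\boldsymbol\Sigma=\mathbb E\,\boldsymbol\Phi^{\mathsf T}\boldsymbol\Phi$ is diagonal. Since $\sqrt\varepsilon D\le d$ and $c_2$ is small, $\operatorname{Tr}\boldsymbol\Sigma\le3k+13tL(m+1)\le d/3$.

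Write $\boldsymbol\Phi^{\mathsf T}\boldsymbol\Phi=\boldsymbol\Sigma^{1/2}(\mathbf I+\mathbf F)\boldsymbol\Sigma^{1/2}$. By the singular value bound in App. B, with probability $1-o(1)$ as $n\to\infty$,
$$\|\mathbf F\|\le5\sqrt{D/n}\le5\sqrt\varepsilon\le\tfrac12,\qquad\|tn^{-4}\operatorname{sym}\mathbf Z\|\le n^{-2}/2.\tag{14}$$
On this event, $\mathbf K\succeq0$, $d_{\rm eff}(1)\le\operatorname{Tr}\mathbf K\le d$, and $d_{\rm eff}(\sqrt\varepsilon)\le D/4+2/(n\sqrt\varepsilon)\le D$. So $\mathbf K$ belongs to the class.

Let $\mathbf y=\boldsymbol\Phi\boldsymbol\theta+\boldsymbol\eta$, with independent Gaussian vectors $\boldsymbol\theta$ and $\boldsymbol\eta$. On the event in Eq. 14, Pinsker's inequality shows that its conditional law is within $C\|\mathbf K-\boldsymbol\Phi\boldsymbol\Phi^{\mathsf T}\|_F=o(1)$ of $\mathcal N(0,\mathbf K+\mathbf I)$ in total variation.

Given $\boldsymbol\theta$ alone, the $y_i$ are independent $\mathcal N(0,1+\boldsymbol\theta^{\mathsf T}\boldsymbol\Sigma\boldsymbol\theta/n)$, and $\mathbb E\,\boldsymbol\theta^{\mathsf T}\boldsymbol\Sigma\boldsymbol\theta/n\le\varepsilon/3$. Hence, with probability $0.99-o(1)$,
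$$\|\mathbf y\|_1\ge0.7n,\qquad\|\mathbf y\|^2\le2n.\tag{15}$$

Suppose that an $\varepsilon$-accurate algorithm has budget $Q\le n\Delta/200$. On every input, stop it after $Q$ queries, returning zero if it has not produced weights. By Lem. 1, $\|\mathbf K(\mathbf w-\widehat{\mathbf w})\|^2\le100\varepsilon d$ with probability $0.98-o(1)$.

**Accuracy forces near-orthogonality.** The constants in this part do not depend on $C_2$. Eq. 14 implies, for all $\mathbf x$,
$$\|\mathbf K\mathbf x\|\ge\tfrac12\|(\boldsymbol\Phi\boldsymbol\Phi^{\mathsf T}+n^{-2}\mathbf I)\mathbf x\|\ge\tfrac12\|\boldsymbol\Phi\boldsymbol\Phi^{\mathsf T}\mathbf x\|\ge\tfrac13\|\boldsymbol\Sigma^{1/2}\boldsymbol\Phi^{\mathsf T}\mathbf x\|.$$
Let $\mathbf w^\circ=(\boldsymbol\Phi\boldsymbol\Phi^{\mathsf T}+\mathbf I)^{-1}\mathbf y$ and $\mathbf x^\circ=\boldsymbol\Phi^{\mathsf T}\mathbf w^\circ$. The resolvent identity gives $\|\mathbf K(\widehat{\mathbf w}-\mathbf w^\circ)\|\le2n^{-2}\|\mathbf y\|\le\sqrt{\varepsilon d}$, where we used Eq. 15 and $\varepsilon\ge1/n$. Therefore
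$$\|\boldsymbol\Sigma^{1/2}(\boldsymbol\Phi^{\mathsf T}\mathbf w-\mathbf x^\circ)\|^2\le C\varepsilon d.\tag{16}$$
The normal equations for $\mathbf x^\circ$ read
$$(\boldsymbol\Sigma+\mathbf I)\mathbf x^\circ=\boldsymbol\Phi^{\mathsf T}\mathbf y-\boldsymbol\Sigma^{1/2}\mathbf F\boldsymbol\Sigma^{1/2}\mathbf x^\circ.\tag{17}$$
Since $\mathbb E[\|\boldsymbol\Phi\mathbf x^\circ\|^2\mid\boldsymbol\Phi]\le\operatorname{Tr}\boldsymbol\Phi\boldsymbol\Phi^{\mathsf T}$, we have $\|\boldsymbol\Phi\mathbf x^\circ\|^2\le100d$ with probability at least $0.99$. With Eq. 14, this gives $\|\mathbf F\boldsymbol\Sigma^{1/2}\mathbf x^\circ\|^2\le C\varepsilon d$.

On block $a\in\{1,2\}$, the matrix $\boldsymbol\Sigma$ equals $a\mathbf I$. Restricting Eqs. 16 and 17 to that block yields
$$\|\mathbf X_a^{\mathsf T}\mathbf v_a\|^2\le C\varepsilon nd,\qquad\mathbf v_a=\mathbf w-\frac{\mathbf y}{1+a}.\tag{18}$$

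**Isolating one column.** Given $\boldsymbol\theta$, rotate the coordinates of each block so that the corresponding part of $\boldsymbol\theta$ is a multiple of the first basis vector. Use the same rotation for $\mathbf A_l$ and $\mathbf B_l$. This preserves the Gaussian laws and leaves $\mathbf K$, $\mathbf y$ and Eq. 18 unchanged. The labels now depend on each block only through its first column.

Let $\boldsymbol\xi_a$ be the second column of $\mathbf X_a$. Permuting the last $k-1$ columns of $\mathbf X_a$ changes neither their law nor the input of the algorithm. Hence $(\boldsymbol\xi_a^{\mathsf T}\mathbf v_a)^2\le100\|\mathbf X_a^{\mathsf T}\mathbf v_a\|^2/(k-1)$ with probability at least $0.99$. Collecting all the events, with probability at least $0.9$ both Eq. 15 and
$$|\boldsymbol\xi_a^{\mathsf T}\mathbf v_a|\le C_3\sqrt{\varepsilon n}\qquad(a=1,2)\tag{19}$$
hold. The constant $C_3$ does not depend on $C_2$.

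**The contradiction.** At most $2Q/\Delta\le n/100$ rows are not light, so Eq. 15 and Cauchy–Schwarz give $\|\mathbf y_{\mathcal L}\|_1\ge n/2$. Since $\mathbf v_2-\mathbf v_1=\mathbf y/6$, some $a$ has $\|(\mathbf v_a)_{\mathcal L}\|_1\ge n/24$. Set $b=49C_3\sqrt\varepsilon$. By Eq. 19, with probability at least $0.9$,
$$|\boldsymbol\xi_a^{\mathsf T}\mathbf v_a|<\frac{b\,\|(\mathbf v_a)_{\mathcal L}\|_1}{2\sqrt n}\quad\text{for some }a\in\{1,2\}.\tag{20}$$

Now fix $a$. Condition on the seeds, $\boldsymbol\theta$, $\boldsymbol\eta$, all first columns, and all columns of $\mathbf X_1,\mathbf X_2$ other than $\boldsymbol\xi_a$. Then $\mathbf y$ is fixed, and
$$(n/t)\mathbf K=\mathbf K_0+(a/t)\boldsymbol\xi_a\boldsymbol\xi_a^{\mathsf T}+\mathbf M,$$
with $\mathbf K_0$ fixed and $\mathbf M$ distributed as in Eq. 4. Lem. 2 applies with $\rho=a/t$ once $C_2\ge98C_3/c_1$ and $\varepsilon_0$ is small. It bounds the probability of Eq. 20 by $2\times0.35<0.9$, a contradiction. Therefore $Q>n\Delta/200\ge c\,nD/\log^3n$. ∎

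## D Proof of Theorem 3

Let $C_0$ be a large constant and $\varepsilon\le10^{-4}/C_0$. Put $J=\lfloor d/(C_0\varepsilon)\rfloor\ge10^4$, $\nu=n/J\ge C_0$ and $a=d/n\le\varepsilon$. Note that $C_0\varepsilon\le a\nu\le1$.

Draw independent uniform clusters $z_1,\dots,z_n\in\{1,\dots,J\}$, and set $K_{ij}=a\,\mathbb 1\{z_i=z_j\}$. Then $d_{\rm eff}(1)\le\operatorname{Tr}\mathbf K=d$. Let $y_i=\theta_{z_i}+\eta_i$, with independent $\theta_z\sim\mathcal N(0,a)$, so that $\mathbf y\sim\mathcal N(0,\mathbf K+\mathbf I)$ given $\mathbf K$.

Suppose $Q\le nJ/20000$, and stop the algorithm after $Q$ queries. Pick $i$ uniformly at random. By Lem. 1 and Markov's inequality, with probability at least $0.96$ the algorithm reads at most $J/100$ off-diagonal entries of row $i$ and
$$|g_i-[\mathbf H\mathbf y]_i|\le100\sqrt{\varepsilon a}.$$
Call such a run successful.

Replace $y_i$ by $\eta_i$. This changes the joint law of the clusters and labels by at most $\sqrt a\le0.01$ in total variation, and makes $\mathbf y$ independent of $z_i$. Draw an independent copy $z_i'$, and run the algorithm on both clusterings with the same labels and seeds. Both runs are successful with probability at least $0.9$.

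Compare them with a third run in which every off-diagonal query in row $i$ returns zero. This run is independent of $(z_i,z_i')$. Its first $\lfloor J/100\rfloor$ such queries therefore avoid both clusters with probability at least $0.98$. In that case, any successful run coincides with it. So with probability at least $0.88$ the two runs are successful and return the same $g_i$, which implies
$$|h(z_i)-h(z_i')|\le200\sqrt{\varepsilon a},\qquad h(z)=\frac{a(S_z+y_i)}{1+a(n_z+1)}.\tag{21}$$
Here $n_z$ is the number of points other than $i$ in cluster $z$, and $S_z$ is the sum of their labels. Thus $h(z)$ is the value of $[\mathbf H\mathbf y]_i$ when $i$ belongs to cluster $z$.

By Chebyshev's inequality, with probability at least $0.98$ we have $z_i\ne z_i'$ and $\nu/2\le n_{z_i}\le2\nu$. Condition on such a clustering, on $y_i$ and on $S_{z_i'}$. Then $h(z_i')$ is fixed, while $h(z_i)$ is Gaussian with standard deviation at least
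$$\frac{a\sqrt{\nu/2}}4\ge\sqrt{C_0\varepsilon a/32}.$$
Eq. 21 therefore has probability at most $0.02+C/\sqrt{C_0}$, which is below $0.88$ for large $C_0$. This contradiction proves $Q>nJ/20000\ge c\,nd/\varepsilon$. ∎
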